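\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Multimodality and Information Gain in Bayesian Design of Large Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locating sensors from their mutual distances is a standard example of an experiment with a multimodal posterior distribution. The multimodal Laplace approximation of its expected information gain requires a search for all the modes, and it is justified for a fixed network as the noise vanishes. Here the noise level $\sigma$ is fixed and the number $N$ of sensors in $\R^k$ grows. We prove that there is a sharp threshold at $kN$ measurements. With $(k+\varepsilon)N$ distances chosen at random and spread evenly over the sensors, every configuration that fits the data is close to a rigid copy of the true one, with constants independent of $N$. The single-mode Laplace formula then gives the expected information gain with an error of $\OO(\sigma^c)+o(1)$ nats per sensor. It can be evaluated from one prior sample and one determinant, without any search for modes. With $(k-\varepsilon)N$ distances, the localization error of every design stays bounded away from zero, even for exact data.
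\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayesian experimental design, an experiment is rated by its expected information gain, the mutual information between the parameters and the data \cite{CV}. This quantity is a nested integral. When the posterior distribution has one concentrated mode, the inner integral can be replaced by its Laplace approximation \cite{CB,LSTW}, or computed by importance sampling around the mode \cite{Beck}.

Long \cite{Long} pointed out that this shortcut is biased when there are several modes. He corrected it with a Gaussian mixture, whose components are found by repeated local optimization. His estimate of the number of runs involves the number of modes and the size of the smallest basin of attraction, both of which are usually unknown. His main example is a planar network in which up to four sensors are located from measured distances. For four unknown sensors, he also observed that the best attainable information gain grows much more slowly once eight distances have been measured. Two questions arise for a large network. How many measurements remove the multimodality? And can the information gain be computed without exploring a nonconvex posterior distribution in high dimension?

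The available error bounds do not answer these questions. Eg\'ea, Gu, Rudolf and Sprungk \cite{EGRS} bound the Hellinger error of the multimodal Laplace approximation when the precision is of order $d^3$, where $d$ is the number of parameters. Katsevich and Katsevich \cite{KK} expand Laplace integrals when the precision is of order $d^{1+\varepsilon}$. Both works assume that the mass away from the given modes is controlled, which is the main difficulty here. Exact formulas for the mutual information with $\OO(d)$ observations are known for generalized linear models with dense independent entries \cite{Barbier}. Distance measurements are not of this form.

For exact data, uniqueness of the positions is the subject of rigidity theory. Random regular graphs are rigid in the plane from degree four \cite{JSS}, and in $\R^k$ when the degree is a large multiple of $k$ \cite{KLM}. Peled \cite{Peled} identified degree $2k$ as the threshold for infinitesimal rigidity of the infinite regular tree. Such results do not control configurations that fit the data only approximately. For noisy distances, Javanmard and Montanari \cite{JM} analyze an efficient algorithm on random geometric graphs whose degree grows with $N$. With $\OO(N)$ entries, the bound of \cite{KMO} for matrix completion decreases with the sampling rate but does not vanish with the noise. Stable recovery at the parameter count is known for dense random linear measurements \cite{LLB}.

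This paper answers both questions for networks of $N$ sensors in $\R^k$ at a small fixed noise level $\sigma$. First, a random design with $(k+\varepsilon)N$ distances satisfies a global stability inequality whose constants do not depend on $N$ (Theorem~\ref{th:stab}). In the plane, for example, five random neighbors per sensor suffice. Second, for these designs the information gain $I$ and its single-mode Laplace approximation $I_{LA}$ satisfy
\[
|I-I_{LA}|\le \big(C\sigma^c+o(1)\big)N\qquad(N\to\infty),
\]
so that no search for modes is needed (Theorem~\ref{th:main}). Third, no design with $(k-\varepsilon)N$ distances can localize the sensors, and the change of slope observed in \cite{Long} occurs at $kN$ measurements for networks of every size (Theorem~\ref{th:conv}).

The paper is organized as follows. Section~\ref{sec:set} describes the experiment and the designs. Section~\ref{sec:corr} isolates the multimodal correction at fixed noise. Section~\ref{sec:stab} proves the stability inequality. Section~\ref{sec:main} derives the approximation of the information gain and an algorithm. Section~\ref{sec:conv} shows that the number of measurements is optimal.

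\section{Sensor networks and expected information gain}\label{sec:set}

Fix $k\ge2$. The positions $x_1,\dots,x_N\in\R^k$ are independent and have a common log-concave density $p$. This includes the uniform and Gaussian priors used in \cite{Long}. The parameter is $\theta=(x_1,\dots,x_N)\in\R^d$, where $d=kN$. A design is a simple graph $G$ on $[N]=\{1,\dots,N\}$ with $M$ edges, chosen independently of $\theta$. The data are
\[
y=g(\theta)+\sigma z,\qquad g_{ij}(\theta)=|x_i-x_j|\quad(ij\in G),\qquad z\sim\mathcal N(0,\Id_M),
\]
with $0<\sigma\le1/2$. Repeating each measurement $m$ times with standard deviation $\sigma_e$ corresponds to $\sigma=\sigma_e/\sqrt m$.

We write $h$ for differential entropy, $H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information. The expected information gain of $G$ is $I=I(\theta;y)$. Let $R=R(\theta)$ be the Jacobian matrix of $g$. Its row $ij$ contains the unit vector $(x_i-x_j)/|x_i-x_j|$ in block $i$ and its negative in block $j$. The single-mode Laplace approximation, with the Gauss--Newton Hessian evaluated at the true parameter, is
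\begin{equation}\label{eq:LA}
I_{LA}=Nh(p)-\frac d2\log(2\pi e)+\frac12\,\E\log\det\big(\Id+\sigma^{-2}R^\top R\big).
\end{equation}
The identity matrix regularizes the rigid motions, which distances do not detect. For the standard Gaussian prior, the first two terms cancel and \eqref{eq:LA} is the Bayesian D-optimality criterion \cite{CV}. Adding a bounded number of distances to fixed sensors changes $I$ and $I_{LA}$ by $\OO(\log(1/\sigma))$, so we omit fixed sensors.

Fix $\alpha>k$ and an integer $\Delta$. Choose degrees with
\[
2k\le\Delta_i\le\Delta,\qquad \sum_i\Delta_i=2M\ge2\alpha N .
\]
A \emph{random design} is a uniformly chosen simple graph with these degrees. For example, all degrees may equal $2k$, except for an arbitrarily small fixed proportion that equal $2k+1$. The constants $c,C>0$, and those implicit in $\OO$, depend only on $k,p,\alpha,\Delta$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

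We use three standard properties of a random design. Here $\gamma,\delta\in(0,1)$ are constants, and $\partial S$ is the set of edges leaving $S$.
\begin{itemize}
\item[(G1)] W.h.p., $|\partial S|\ge\gamma\min(|S|,N-|S|)$ for all $S\subset[N]$.
\item[(G2)] W.h.p., every $S$ with $|S|\le\delta N$ spans at most $1.1|S|$ edges.
\item[(G3)] Every event is at most $C^N$ times as likely for $G$ as for the multigraph formed by $M$ independent uniform elements of $[N]^2$.
\end{itemize}
Indeed, the independent pairs have the prescribed degrees with probability $(2M)!/(N^{2M}\prod_i\Delta_i!)\ge C^{-N}$. Given this, they form the configuration model, which is simple with probability at least $c$ and is then uniform \cite{Bollobas}. This gives (G3). Property (G1) holds for bounded degree sequences with minimum degree at least three \cite{BKW}. For (G2), the expected number of violating sets of size $j$ in the configuration model is at most $(C(j/N)^{0.1})^j$, and the sum over $1\le j\le\delta N$ tends to zero if $\delta$ is small.

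We also use three elementary facts about entropy. One has $h(X)\le-\E\log f(X)$ for every density $f$. Conditioning on a discrete variable $D$ changes an entropy or a mutual information by at most $H(D)$. An integer variable satisfies $H(D)\le C\log(2+\E|D|)$.

\section{The multimodal correction at fixed noise}\label{sec:corr}

At fixed noise it is not enough to count the exact solutions of $g(\theta')=g(\theta)$. A variant of the quadratic example in \cite{Long} shows why. Let $\theta\sim\mathcal N(0,\Id_d)$, and observe $\theta_1^2,\dots,\theta_d^2$ and $\sum_j\theta_j$ with noise $\sigma$. Exact data determine almost every $\theta$, so one mode remains as $\sigma\to0$. However, the squares say nothing about the signs, and the last observation carries at most $\frac12\log(1+d/\sigma^2)$ nats. The posterior entropy of the signs is therefore at least
\[
d\log2-\tfrac12\log(1+d/\sigma^2).
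\]
Exponentially many modes matter, unless $\sigma$ is exponentially small in $d$.

To account for approximate solutions, we introduce an auxiliary observation at an intermediate scale:
\[
\tilde\theta=\theta+s\zeta,\qquad s=\sigma^{3/4},
\]
where $\zeta\sim\mathcal N(0,\Id_d)$ is independent of everything else. Define
\[
A=\frac12\,\E\log\frac{\det(s^{-2}\Id+\sigma^{-2}R^\top R)}{\det(\Id+\sigma^{-2}R^\top R)},
\qquad
B=I(\theta;\tilde\theta\mid y).
\]
The term $A$ is local and measures the poorly informed directions. The term $B$ is global. It plays the role of the entropy of the mode weights in \cite{Long}, because $\tilde\theta$ distinguishes separate modes but does not resolve the interior of a mode of width $\sigma$.

\begin{theorem}\label{th:dec}
Every design of maximum degree at most $\Delta$ satisfies
\[
I=I_{LA}+A-B+\OO(\sigma^{1/8}N).
\]
\end{theorem}

\begin{proof}
By the chain rule, $I=I(\theta;\tilde\theta)+I(\theta;y\mid\tilde\theta)-B$. We first show that
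\begin{equation}\label{eq:smooth}
0\le h(\tilde\theta)-h(\theta)\le C\sqrt s\,N .
\end{equation}
Adding independent noise does not decrease entropy. For the upper bound, translate the prior so that $p\ge c$ on a ball around the origin, and put $t=\sqrt s$. The point $t\zeta_1$ lies in this ball except with probability $\OO(t^2)$. When it does, log-concavity gives
\[
-\log p\Big(\frac{x_1+s\zeta_1}{1+t}\Big)\le-\frac{\log p(x_1)}{1+t}+Ct .
\]
Bound $h(x_1+s\zeta_1)$ using the mixture of the density of $(1+t)x_1$, with weight $1-t$, and the standard Gaussian density, with weight $t$. Use the Gaussian component on the exceptional event. The result is $h(p)+\OO(t)$, which proves \eqref{eq:smooth}.

Thus $I(\theta;\tilde\theta)=Nh(p)-\frac d2\log(2\pi es^2)+\OO(\sqrt sN)$. With $\lambda=s/\sigma$, it remains to prove
\begin{equation}\label{eq:local}
I(\theta;y\mid\tilde\theta)=\tfrac12\E\log\det(\Id+\lambda^2R^\top R)+\OO(\sigma^{1/8}N).
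\end{equation}

Put $\tilde R=R(\tilde\theta)$, $v=(y-g(\tilde\theta))/\sigma$ and $v_0=z-\lambda R\zeta$. Consider an edge $ij$ of length $\ell$, and let $t_{ij}=s|\zeta_i-\zeta_j|$. The linearization error of $g_{ij}$ between $\theta$ and $\tilde\theta$ is at most $\min(2t_{ij},t_{ij}^2/(2\ell))$, so its square is at most $t_{ij}^3/\ell$. The unit vector of the edge changes by at most $\min(2,2t_{ij}/\ell)$, whose square is at most $4t_{ij}/\ell$. We have $\E\ell^{-1}<\infty$, because $p$ is bounded and $k\ge2$. Since $s^3/\sigma^2=\sigma^{1/4}$, it follows that
\begin{equation}\label{eq:pert}
\E|v-v_0|^2+\lambda^2\,\E\Big[\|\tilde R-R\|_F^2+|(\tilde R-R)a|^2+|(\tilde R-R)^\top b|^2\Big]\le C\sigma^{1/4}N .
\end{equation}
Here $a$ and $b$ are any vectors that, given $\theta$, are centered Gaussian with covariance at most $\Id$. They may depend on $\zeta$: apply the Cauchy--Schwarz inequality edge by edge, conditionally on $\theta$.

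Next, consider
\[
Q=v^\top(\Id+\lambda^2\tilde R\tilde R^\top)^{-1}v
=\min_a\big\{|a|^2+|v+\lambda\tilde Ra|^2\big\}
=\max_b\big\{2b^\top v-|b|^2-\lambda^2|\tilde R^\top b|^2\big\}.
\]
Insert $b=(\Id+\lambda^2RR^\top)^{-1}v_0$ and $a=-\lambda R^\top b$, which are admissible in \eqref{eq:pert}. They satisfy $v_0+\lambda Ra=b$ and $|a|^2+|b|^2=b^\top v_0$, and $\E\,b^\top v_0=M$. The two variational formulas and \eqref{eq:pert} then give
\[
\E Q=M+\OO(\sigma^{1/8}N).
\]

Let $\tilde L=\frac12\E\log\det(\Id+\lambda^2\tilde R^\top\tilde R)$. Using the density of $\mathcal N(0,\Id+\lambda^2\tilde R\tilde R^\top)$, we obtain
\[
I(\theta;y\mid\tilde\theta)=h(v\mid\tilde\theta)-h(z)\le\tilde L+\tfrac12(\E Q-M).
\]
For the opposite bound, use the Gaussian density in $\zeta$ proportional to $\exp(-\frac12|\zeta|^2-\frac12|v+\lambda\tilde R\zeta|^2)$:
\[
h(\zeta\mid\tilde\theta,y)\le\frac d2\log2\pi-\tilde L+\frac12\E\big[|\zeta|^2+|v+\lambda\tilde R\zeta|^2-Q\big]
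=h(\zeta)-\tilde L+\OO(\sigma^{1/8}N).
\]
The last step uses $v_0+\lambda R\zeta=z$ and \eqref{eq:pert} with $a=\zeta$. By \eqref{eq:smooth}, $h(\zeta\mid\tilde\theta)\ge h(\zeta)-C\sqrt sN$. Since $I(\theta;y\mid\tilde\theta)=I(\zeta;y\mid\tilde\theta)$, we conclude that $I(\theta;y\mid\tilde\theta)=\tilde L+\OO(\sigma^{1/8}N)$.

Finally, the gradient of $X\mapsto\frac12\log\det(\Id+X^\top X)$ has Frobenius norm at most $\sqrt d$. By \eqref{eq:pert}, we may therefore replace $\tilde R$ by $R$ in $\tilde L$. This proves \eqref{eq:local}.
\end{proof}

\section{Global stability of random designs}\label{sec:stab}

To bound $B$, we must control every configuration that nearly fits the data, including those far from $\theta$. Throughout, $T$ ranges over the isometries of $\R^k$.

\begin{theorem}\label{th:stab}
There are constants $\nu\in(0,1]$ and $C$ such that the following holds w.h.p.\ over $\theta$ and the random design. For every $\theta'=(x_1',\dots,x_N')\in\R^d$,
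\begin{equation}\label{eq:stab}
\min_T\Big(\frac1N\sum_{i=1}^N|x_i'-Tx_i|^\nu\Big)^{1/\nu}\le C\,\frac{|g(\theta')-g(\theta)|}{\sqrt N}.
\end{equation}
\end{theorem}

The proof has a global part and a local part. In the global part, we split $\theta'$ into a bounded number of nearly rigid pieces and a remainder. Unless one piece contains almost all sensors, the edges outside the pieces outnumber the free parameters, and they are very unlikely to be matched. In the local part, we recover the remaining sensors from their neighbors.

\subsection{Condition numbers of small patterns}

We use three kinds of small graphs, in which some vertices are pinned and the others are free.
\begin{itemize}
\item[(a)] One free vertex is joined to $k+1$ pinned vertices.
\item[(b)] For $k=2$: two adjacent free vertices are each joined to a pair of pinned vertices. The two pairs are different, but may share a vertex.
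\item[(c)] The complete bipartite graph with parts of sizes $q=\binom{k+2}2$ and $q+1$, with no pinned vertex.
\end{itemize}
For two placements $u,u'$ of a pattern, let $\mu(u,u')$ be the largest change of an edge length or of a pinned position. Let $D(u,u')=\max_i|u_i'-u_i|$ in cases (a) and (b), and $D(u,u')=\min_T\max_i|u_i'-Tu_i|$ in case (c). The condition number $\kappa(u)\in[1,\infty]$ is the least number such that $D(u,u')\le\kappa(u)\mu(u,u')$ for all $u'$.

\begin{lemma}\label{lem:cond}
There is $\beta>0$ such that $\E\kappa(u)^\beta<\infty$ for each pattern, when its vertices are drawn independently from $p$.
\end{lemma}

\begin{proof}
We first show that, for almost every $u$, $\mu(u,u')=0$ implies $D(u,u')=0$. In case (a), this holds when the pinned points are affinely independent.

In case (b), let $u_1,u_2$ be the free points and $P_1,P_2$ the reflections in the lines through their pinned pairs. Then $u_1'=P_1^iu_1$ and $u_2'=P_2^ju_2$ with $i,j\in\{0,1\}$. Hence $u_2$ is equidistant from $u_1$ and $P_2^jP_1^iu_1$. The two lines are almost surely different, so this has probability zero unless $i=j=0$.

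In case (c), we use the classical relation between bipartite frameworks and quadrics \cite{BR}. Denote the two parts by $(u_i)$ and $(v_j)$. The edge lengths determine the matrix with entries $(u_i-u_1)^\top(v_j-v_1)$, which almost surely has rank $k$. Comparing its two factorizations gives an affine map $\Phi$ with $u_i'=\Phi(u_i)$ for all $i$. For each $j$, the quadratic polynomial $|\Phi(x)-v_j'|^2-|x-v_j|^2$ vanishes at the $q$ points $u_i$. Almost surely these lie on no quadric, so the polynomial is zero. Thus $\Phi$ is an isometry and $\Phi(v_j)=v_j'$.

Near almost every $u$, the map to the edge lengths and pinned positions is smooth and has constant rank. The constant rank theorem and the uniqueness just proved show that $D\le C(u)\mu$ when $D$ is small. The triangle inequality gives $D\le C(u)(1+\mu)$ for all $u'$. By compactness and uniqueness, $\mu$ is then bounded away from zero whenever $D$ is. Hence $\kappa(u)<\infty$ almost everywhere.

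By the Tarski--Seidenberg theorem, $\kappa$ is semialgebraic. It therefore satisfies an equation $\sum_{j\le n}a_j(u)\kappa^j=0$ with polynomial coefficients and $a_n\not\equiv0$. Thus $\kappa\le1+\sum_j|a_j/a_n|$. Under a log-concave law, a nonzero polynomial has all positive moments and some negative moment \cite{CW}. The lemma follows.
\end{proof}

Given $\theta'$ and a tolerance $\tau>0$, say that a pair $(i,j)\in[N]^2$ \emph{agrees} if
\[
\big||x_i'-x_j'|-|x_i-x_j|\big|\le\tau .
\]

\begin{lemma}\label{lem:dense}
For all $a,\varepsilon\in(0,1)$ there are $b>0$ and $K\ge1$ such that $\theta$ has the following properties w.h.p.
\begin{itemize}
\item[(i)] For all $\theta'$, $\tau$ and $U\subset[N]$: if at least $aN^2$ pairs in $U^2$ agree, then some $T$ satisfies $|x_i'-Tx_i|\le K\tau$ for at least $bN$ vertices $i\in U$.
\item[(ii)] There is a set $W_0$ with $|W_0|\le\varepsilon N$ such that, for all $i\notin W_0$, $x\in\R^k$ and $\tau>0$: if $\big||x-x_j|-|x_i-x_j|\big|\le\tau$ for at least $aN$ indices $j$, then $|x-x_i|\le K\tau$.
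\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $b=a^{q(q+1)}/2$. Two applications of H\"older's inequality give at least $2bN^{2q+1}$ tuples in $U^{2q+1}$ for which all edges of pattern (c) agree. Call a tuple good if its entries are distinct, its condition number is at most $K'$, and its last point is an affine combination of its first $k+1$ points with coefficients of $\ell^1$ norm at most $K'$. Goodness depends only on $\theta$. By Lemma~\ref{lem:cond} and the law of large numbers for U-statistics, we can choose $K'\ge1$ so that w.h.p.\ at most $bN^{2q+1}$ tuples are not good.

Some choice of the first $2q$ entries therefore has at least $bN$ good agreeing extensions $i$. Each gives an isometry $T_i$ with error at most $K'\tau$ on the tuple. Fix one of them, $T$. Then $T$ and $T_i$ differ by at most $2K'\tau$ on the first $k+1$ points, and hence by at most $2K'^2\tau$ at $x_i$. So any $K\ge3K'^2$ works.

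(ii) Enlarge $K$ so that w.h.p.\ at most $\varepsilon a^{k+1}N^{k+2}$ tuples have condition number above $K$ for pattern (a). Let $W_0$ consist of the vertices that are the free vertex of at least $(aN)^{k+1}$ such tuples. If $i\notin W_0$, then some $k+1$ of the given indices $j$ form with $i$ a pattern of condition number at most $K$.
\end{proof}

\subsection{The global estimate}

The next lemma says that a small set described by $n$ parameters cannot contain many more than $n$ random edges. Its proof is the double sampling argument of Vapnik and Chervonenkis \cite{VC}, with a large second sample as in \cite{KPW}. We use the following form of Warren's theorem \cite{Warren,PR}: $\ell\ge n$ real polynomials of degree at most two in $n$ variables have at most $(C\ell/n)^n$ sign patterns in $\{-,0,+\}^\ell$.

\begin{lemma}\label{lem:sample}
Let $\{F_\omega:\omega\in\R^n\}$ be a fixed family of symmetric subsets of $[N]^2$. Suppose that the membership of each pair is determined by the signs of at most three polynomials in $\omega$ of degree at most two. Let $a\in(0,1)$ and $t\ge0$. The probability that some $F_\omega$ with $|F_\omega|\le aN^2$ contains at least $n+t$ edges of the random design is at most $C_1^Na^t$, where $C_1\ge1$ depends only on $\Delta$.
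\end{lemma}

\begin{proof}
We may assume $n\le M$. By (G3), we may replace the edges by $M$ independent uniform pairs. Extend them to $M'=M\lceil1/a\rceil$ independent pairs. If a set $F_\omega$ as in the statement exists, then with conditional probability at least $1/2$ it contains at most $2M$ of the new pairs, by Markov's inequality. It then contains at most $3M$ of all $M'$ pairs.

Condition on the $M'$ pairs up to order, so that the original sample is a uniform $M$-subset. The family induces at most $(CM'/n)^n\le C^Ma^{-n}$ subsets of the $M'$ pairs. A fixed subset of size at most $3M$ contains at least $n+t$ original pairs with probability at most $2^{3M}(M/M')^{n+t}\le2^{3M}a^{n+t}$. The probability in question is thus at most $2\,C^M2^{3M}a^t$, and $M\le\Delta N$.
\end{proof}

\begin{lemma}\label{lem:global}
There are constants $\varepsilon>0$ and $K$ such that the following holds w.h.p. For all $\theta'$ and $\tau>0$, if all but $\varepsilon N$ edges of $G$ agree, then some $T$ satisfies $|x_i'-Tx_i|\le K\tau$ for at least $(1-\delta)N$ vertices.
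\end{lemma}

\begin{proof}
\emph{Choice of constants.} Put $\eta=\gamma\delta(\alpha-k)/\Delta$ and $\varepsilon=\eta/(3\Delta+3)$. We use rapidly decreasing densities, as in the strong regularity lemma \cite{AFKS}. Let $m_0=0$. For $0\le r\le\lfloor1/\varepsilon\rfloor$, choose $a_{r+1}>0$ so small that
\begin{equation}\label{eq:choice}
(m_r+2)\,C_1\,\big((2m_r+1)a_{r+1}\big)^\varepsilon\le e^{-1}.
\end{equation}
Let $b_{r+1}$ be given by Lemma~\ref{lem:dense} for $(a_{r+1},\varepsilon)$, and put $m_{r+1}=m_r+\lceil1/b_{r+1}\rceil$. Let $K_*$ be the largest of the corresponding constants $K$. Fix a $\theta$ for which all these instances of Lemma~\ref{lem:dense} hold. Let $G$ satisfy (G1), and let $\theta'$ and $\tau$ be as in the statement.

\emph{Decomposition into rigid pieces.} Put $U_0=[N]$. To obtain $U_{r+1}$ from $U_r$, repeatedly remove a set given by Lemma~\ref{lem:dense}(i), until the remaining vertices have fewer than $a_{r+1}N^2$ agreeing pairs. For some $r\le1/\varepsilon$ we have $|U_r\setminus U_{r+1}|\le\varepsilon N$. Write $m=m_r$ and $a=a_{r+1}$. Let $T_1,\dots,T_m$ be the isometries used to reach $U_r$, padded with copies of the identity. Define
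\[
A_j(L)=\{i:|x_i'-T_jx_i|\le L\tau\}.
\]
By the pigeonhole principle, one of the values $L=K_*(4K_*)^l$, $0\le l\le\lfloor m/\varepsilon\rfloor$, satisfies
\[
\sum_{j\le m}|A_j(4K_*L)\setminus A_j(L)|\le\varepsilon N .
\]
All possible values of $L$ are bounded by a constant, which we take as $K$.

Let $W$ be the union of $U_r\setminus U_{r+1}$, the sets $A_j(4K_*L)\setminus A_j(L)$, and the set $W_0$ of Lemma~\ref{lem:dense}(ii) for $a$. Then $|W|\le3\varepsilon N$. Put each vertex $i\notin W$ in $V_j$, where $j$ is the least index with $i\in A_j(L)$. If there is no such index, put it in $V_{m+1}$. The sets $A_j(L)$ cover the complement of $U_r$, so $V_{m+1}\subset U_{r+1}$.

If $|V_j|\ge(1-\delta)N$ for some $j\le m$, the conclusion holds. Suppose that this is not the case. Call a pair \emph{crossing} if it avoids $W$ and does not lie within a single $V_j$ with $j\le m$.

\emph{Many crossing edges agree.} Let $n_0=\sum_{j\le m}|V_j|$. By (G1), $|\partial V_j|\ge\gamma\delta|V_j|$ for $j\le m$. The number of edges that lie within no $V_j$, $j\le m$, is
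\begin{align*}
\frac12\sum_{i\in W\cup V_{m+1}}\Delta_i+\frac12\sum_{j\le m}|\partial V_j|
&\ge k|V_{m+1}|+\frac12\big(2(\alpha-k)N-\Delta n_0\big)_++\frac12\gamma\delta n_0\\
&\ge k|V_{m+1}|+\eta N .
\end{align*}
At most $3\Delta\varepsilon N$ edges meet $W$, and at most $\varepsilon N$ do not agree. Hence at least $k|V_{m+1}|+2\varepsilon N$ crossing edges agree.

\emph{These edges lie in a small set with few parameters.} Put $\hat x_i=T_jx_i$ on $V_j$ for $j\le m$, and $\hat x_i=x_i'$ on $V_{m+1}$. Then $|\hat x_i-x_i'|\le L\tau$. Let $F$ be the set of crossing pairs $(i,i')$ such that
\[
\big||\hat x_i-\hat x_{i'}|-|x_i-x_{i'}|\big|\le
\begin{cases}\tau&\text{if }i,i'\in V_{m+1},\\ 3L\tau&\text{otherwise.}\end{cases}
\]
This set contains every agreeing crossing pair. Fewer than $aN^2$ of its pairs lie within $V_{m+1}$.

Every other pair of $F$ joins some $V_j$, $j\le m$, to a vertex $i$ in a class of larger index. Such a vertex is neither in $A_j(L)$ nor in $W$, so it is not in $A_j(4K_*L)$. Therefore
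\[
|T_j^{-1}\hat x_i-x_i|>(4K_*-1)L\tau\ge K_*\cdot3L\tau .
\]
By Lemma~\ref{lem:dense}(ii) with $x=T_j^{-1}\hat x_i$, the vertex $i$ has fewer than $aN$ partners in $V_j$. It follows that $|F|\le(2m+1)aN^2$.

Given $r$ and the partition $(W,V_1,\dots,V_{m+1})$, the set $F$ is determined by the positions $x_i'$ on $V_{m+1}$, the entries of $m$ affine maps, and two tolerances. For large $N$, the number of these parameters is
\[
n=k|V_{m+1}|+m(k^2+k)+2\le k|V_{m+1}|+\varepsilon N .
\]
Each $\hat x_i$ is linear in the parameters. The condition $\big||u|-\ell\big|\le t$ is decided by the signs of $|u|^2-(\ell\pm t)^2$ and $\ell-t$. So $F$ belongs to a family as in Lemma~\ref{lem:sample}, and it contains at least $n+\varepsilon N$ edges.

There are at most $(m+2)^N$ partitions. By Lemma~\ref{lem:sample} and \eqref{eq:choice}, the probability that $G$ admits any such $r$, partition and $F$ is at most $(1+1/\varepsilon)e^{-N}$.
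\end{proof}

\subsection{The local estimate}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Let $\rho$ be any number larger than $|g(\theta')-g(\theta)|/\sqrt N$, and put $\tau=\rho/\sqrt\varepsilon$. All but $\varepsilon N$ edges agree. By Lemma~\ref{lem:global}, after applying an isometry to $\theta'$, the errors $e_i=|x_i'-x_i|$ are at most $K\tau$ outside a set $S_0$ with $|S_0|\le\delta N$.

\emph{Removal of vertices.} Let $|S|\le\delta N$. Call $i\in S$ removable if it is a free vertex of a copy in $G$ of pattern (a) or (b) whose pinned vertices lie outside $S$. We claim that at least $|S|/12$ vertices are removable.

The inner degree of a vertex is its number of neighbors in $S$. Let $n_1$ be the number of vertices of inner degree at most one. They are removable, since $2k-1\ge k+1$. Let $J$ be the sum of the inner degrees that are at least three. By (G2), $J/3\le0.2|S|+2n_1$.

A vertex of inner degree two is removable if $k\ge3$. If $k=2$, it is removable through pattern (b) as soon as one of its neighbors in $S$ has inner degree at most two. The two pinned pairs are different, because (G2) forbids five edges on four vertices. Hence at most $J/2$ vertices of inner degree two are not removable. In total, at most $J/3+J/2\le|S|/2+5n_1$ vertices are not removable. The number of removable vertices is thus at least $\max(n_1,|S|/2-5n_1)\ge|S|/12$.

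Obtain $S_t$ from $S_{t-1}$ by deleting its removable vertices. Then $|S_t|\le(11/12)^tN$.

\emph{Propagation of errors.} Let $\kappa_i$ be the largest condition number of a copy in $G$ of (a) or (b) with $i$ as a free vertex. For $i\in S_{t-1}\setminus S_t$, the error $e_i$ is at most $\kappa_i$ times the error of an edge of its pattern or of one of its pinned vertices. The pinned vertices lie outside $S_{t-1}$ and within graph distance two of $i$. Iterating this bound gives
\begin{equation}\label{eq:prop}
e_i\le P_t(i)\,E_t(i)\qquad(i\in S_{t-1}\setminus S_t).
\end{equation}
Here $P_t(i)$ is the largest product $\kappa_{i_1}\cdots\kappa_{i_l}$ over sequences of $l\le t$ distinct vertices that start at $i$ and take steps of graph distance at most two. The number $E_t(i)$ is the maximum of $K\tau$ and the errors of the edges within distance $2t$ of $i$. Since the degrees are bounded,
\begin{equation}\label{eq:Et}
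\sum_iE_t(i)^2\le C^tN\rho^2 .
\end{equation}

Condition on $G$. The variable $\kappa_i$ depends only on the positions within distance two of $i$, and $\E\kappa_i^\beta\le C$ by Lemma~\ref{lem:cond}. Color the vertices with a bounded number $\chi$ of colors, so that vertices of the same color are at distance greater than four. The variables $\kappa_i$ of one color are independent. With $\beta'=\beta/(2\chi)$, H\"older's inequality and a sum over the at most $C^t$ sequences give $\E P_t(i)^{2\beta'}\le C^t$.

Each $P_t(i)$ depends only on the positions within distance $2t$ of $i$. So $\sum_iP_t(i)^{\beta'}$ has mean and variance at most $C^tN$. By Chebyshev's inequality and a union bound over $t$, after enlarging $C$, we have w.h.p.
\begin{equation}\label{eq:Pt}
\sum_iP_t(i)^{\beta'}\le C^tN\qquad\text{for all }t\ge1 .
\end{equation}
This event does not involve $\theta'$.

Put $\nu'=\nu/\beta'+\nu/2$. For small $\nu$, H\"older's inequality and \eqref{eq:prop}--\eqref{eq:Pt} yield
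\[
\sum_{i\in S_{t-1}\setminus S_t}e_i^\nu\le N\rho^\nu\,(11/12)^{(t-1)(1-\nu')}\,C^{t\nu'} .
\]
The right side is summable in $t$ if $\nu$ is small enough. The vertices outside $S_0$ contribute at most $N(K\tau)^\nu$. Letting $\rho$ decrease to $|g(\theta')-g(\theta)|/\sqrt N$ proves \eqref{eq:stab}.
\end{proof}

\section{Laplace approximation without mode search}\label{sec:main}

The stability inequality controls both correction terms in Theorem~\ref{th:dec}. This gives the main result.

\begin{theorem}\label{th:main}
There are constants $c,C>0$ and a sequence $\varepsilon_N\to0$ such that w.h.p.\ a random design satisfies, for all $0<\sigma\le1/2$,
\begin{equation}\label{eq:main}
|I-I_{LA}|\le\big(C\sigma^c+\varepsilon_N\log(1/\sigma)\big)N .
\end{equation}
Moreover, a draw $\theta'$ from the posterior distribution satisfies
\begin{equation}\label{eq:loc}
\E\min_T\frac1N\sum_i|x_i-Tx_i'|\le C\sigma^c+\varepsilon_N .
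\end{equation}
\end{theorem}

\begin{proof}
Call $\theta$ stable if \eqref{eq:stab} holds for all $\theta'$. By Theorem~\ref{th:stab} and Markov's inequality, there is $\pi_N\to0$ such that w.h.p.\ the design satisfies $\Pr(\theta\text{ is not stable}\mid G)\le\pi_N$. Fix such a design.

\emph{The term $A$.} Let $\theta$ be stable, with distinct points that affinely span $\R^k$. For $v\in\R^d$, apply \eqref{eq:stab} to $\theta+tv$ and let $t\to0$. The minimizing isometries differ from the identity by $\OO(t)$, with $N$ and $\theta$ fixed. Along a subsequence we obtain an infinitesimal rigid motion $w$ of $\theta$ such that
\begin{equation}\label{eq:lin}
\frac1N\sum_i|v_i-w_i|^\nu\le C\big(|Rv|/\sqrt N\big)^\nu .
\end{equation}
We deduce that the number $n(t)$ of eigenvalues of $R^\top R$ in $[0,t^2]$ satisfies
\begin{equation}\label{eq:spec}
n(t)\le k^2+Ct^{\nu/2}N .
\end{equation}

Let $V$ be the orthogonal complement of the rigid motions in the corresponding spectral subspace, so that $\dim V\ge n(t)-k^2$. Let $v\in V$ with $|v|=\sqrt N$. By \eqref{eq:lin}, at most $j=\min(N,\lfloor Ct^\nu N\rfloor)$ blocks of $v-w$ have norm above $1/2$. The projection of $v-w$ onto $V$ is $v$. Hence every $v\in V$ lies within $|v|/2$ of one of $\binom Nj$ fixed subspaces of $V$, each of dimension at most $kj$.

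Let $\Pi_l$ be the orthogonal projections onto these subspaces, and take $v$ standard Gaussian in $V$. Then $|v|^2/4\le\max_l|\Pi_lv|^2$ and $\E\exp(|\Pi_lv|^2/4)\le2^{kj/2}$. By Jensen's inequality,
\[
\frac{\dim V}{16}\le\log\binom Nj+kj\le C\sqrt{jN},
\]
which proves \eqref{eq:spec}.

An eigenvalue $u$ contributes $\frac12\log\frac{\sigma^{1/2}+u}{\sigma^2+u}$ to $A$. This is at most $\log(1/\sigma)$, and it is at most $\sigma^{1/4}$ if $u>\sigma^{1/4}$. Taking $t=\sigma^{1/8}$ in \eqref{eq:spec} gives
\begin{equation}\label{eq:A}
0\le A\le d\sigma^{1/4}+\big(k^2+C\sigma^{\nu/16}N+\pi_Nd\big)\log(1/\sigma).
\end{equation}

\emph{The term $B$.} Draw $\theta'$ from the posterior distribution, independently of $(\theta,\zeta)$ given $y$. Then $B=I(\theta;\tilde\theta\mid y,\theta')$. The pairs $(\theta',y)$ and $(\theta,y)$ have the same law, so $\rho=|g(\theta')-g(\theta)|/\sqrt N$ satisfies $\E\rho^2\le C\sigma^2$.

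If $\theta$ is stable, choose $T$ with $\sum_i|x_i-Tx_i'|^\nu\le CN\rho^\nu$. Otherwise let $T$ be the identity. In the first case, $|x_i-Tx_i'|\le C\rho$ for at least half of the indices. Hence $|T(0)|\le C\rho+\frac2N\sum_i(|x_i|+|x_i'|)$, and $\E|T(0)|^2\le C$.

Round the entries of the affine map $T$ to multiples of $\sigma$, and call the result $\hat T$. Then $H(\hat T)\le C\log(1/\sigma)$ and $|\hat Tx_i'-Tx_i'|\le C\sigma(1+|x_i'|)$. Let $D_i$ be the indicator of $|x_i-\hat Tx_i'|>\sigma^{7/8}$, and put $q_i=\E D_i$. By Markov's inequality,
\[
\bar q=\frac1N\sum_iq_i\le\pi_N+C\sigma^{\nu/8}.
\]
Since $\E|x_i-\hat Tx_i'|^2\le C$, the Cauchy--Schwarz inequality gives \eqref{eq:loc}.

Write $Y=(y,\theta',\hat T)$ and $\tilde x_i=x_i+s\zeta_i$. The vector $\zeta$ is independent of $(\theta,Y)$. Subadditivity of entropy therefore gives
\[
B\le H(\hat T)+\sum_iI(x_i;\tilde x_i\mid Y)\le H(\hat T)+\sum_i\big[H(D_i)+I(x_i;\tilde x_i\mid Y,D_i)\big].
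\]
We apply the capacity bound for the Gaussian channel in each of the two cases. If $D_i=0$, then $x_i$ lies within $\sigma^{7/8}$ of a point determined by $Y$, and the information is at most $\sigma^{7/4}/s^2=\sigma^{1/4}$. If $D_i=1$, then the conditional second moment of $x_i$ is at most $C/q_i$, and the information is at most $\frac k2\log(1+C/(q_is^2))$. Each summand is thus at most $\sigma^{1/4}+C\sqrt{q_i}\log(1/\sigma)$. It follows that
\begin{equation}\label{eq:B}
0\le B\le N\sigma^{1/4}+C\big(1+N\sqrt{\bar q}\,\big)\log(1/\sigma).
\end{equation}
Theorem~\ref{th:dec}, \eqref{eq:A} and \eqref{eq:B} give \eqref{eq:main} with $\varepsilon_N=C(\sqrt{\pi_N}+1/N)$.
\end{proof}

Theorem~\ref{th:main} removes the inner integral and the mode search. For a large network, the outer integral can be replaced by a single sample, as in Algorithm~\ref{alg:one}.

\begin{algorithm}[ht]
\caption{Information gain of a random design from one prior sample}\label{alg:one}
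\begin{algorithmic}[1]
\STATE inputs: $p$, $G$, $\sigma$
\STATE draw $x_1,\dots,x_N$ independently from $p$ and assemble the sparse matrix $R$
\STATE return $\hat I=Nh(p)-\frac d2\log(2\pi e)+\frac12\log\det(\Id+\sigma^{-2}R^\top R)$
\end{algorithmic}
\end{algorithm}

The cost is one Cholesky factorization, whatever the value of $\sigma$. Moving one sensor changes at most $\Delta$ rows of $R$, and adding or deleting a row changes the log-determinant by at most $\log(1+2/\sigma^2)$. By the Efron--Stein inequality, $\hat I$ has standard deviation $\OO(\sqrt N\log(1/\sigma))$. For fixed $\sigma$, we obtain $\E|\hat I-I|/N\le C\sigma^c+o(1)$.

For $\Delta$-regular designs with $\Delta\ge2k+1$, the result also gives a limit formula. These graphs converge locally to the $\Delta$-regular tree, and $\|R^\top R\|\le2\Delta$. The moments of the mean eigenvalue distribution of $R^\top R$ therefore converge to those of a probability measure $\mu_\Delta$. By \eqref{eq:spec}, $\mu_\Delta([0,u])\le Cu^{\nu/4}$. Hence, w.h.p.\ and for fixed $\sigma$,
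\[
\frac IN=k\log\frac1\sigma+h(p)-\frac k2\log(2\pi e)+\frac k2\int\log u\,d\mu_\Delta(u)+\OO(\sigma^c)+o(1),
\]
and the integral is finite.

\section{The necessary number of measurements}\label{sec:conv}

We finally consider arbitrary designs, with no condition on the degrees. In this section the constants depend only on $k$ and $p$. Let $r$ be the largest rank of $R(\theta)$.

\begin{theorem}\label{th:conv}
Every design satisfies
\begin{equation}\label{eq:rank}
r\log(1/\sigma)-CN\le I\le\min(M,kN)\log(1/\sigma)+C(N+M).
\end{equation}
Let $0<\varepsilon<1$, let $M\le(k-\varepsilon)N$, and let $N$ be large in terms of $\varepsilon$. Then every estimator $(\hat x_i)$ based on the noisy or the exact distances satisfies
\begin{equation}\label{eq:noloc}
\E\min_T\frac1N\sum_i|x_i-T\hat x_i|\ge e^{-C/\varepsilon}.
\end{equation}
\end{theorem}

\begin{proof}
Each observation carries at most $\frac12\log(1+C/\sigma^2)$ nats. Also,
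\[
I\le I(\theta;\theta+\sigma\zeta)+I(\theta;y\mid\theta+\sigma\zeta)
\le\frac d2\log\Big(1+\frac C{\sigma^2}\Big)+\frac{\E|g(\theta+\sigma\zeta)-g(\theta)|^2}{2\sigma^2},
\]
and the last term is at most $kM$. This proves the upper bound in \eqref{eq:rank}.

Let $f$ be the vector of squared edge lengths. Choose a set $S$ of $r$ edges and a set $J$ of $d-r$ coordinates such that the map $\theta\mapsto(f_S,\theta_J)$ has a Jacobian determinant $P\not\equiv0$. The polynomial $P$ has integer coefficients, and its degrees in the individual coordinates sum to at most $2kr$.

We claim that $\E\log|P|\ge-CN$. A real variable $X$ with density at most $b$ satisfies $\E\log|X-a|\ge-\log(2eb)$ for every complex $a$. If $X$ is log-concave, we may take $\log b=1-h(X)$ \cite{BM}. Apply this to $\theta_j$ given the other coordinates $\theta_{-j}$. For every function $a$ of $\theta_{-j}$, we get
\[
\E\log|\theta_j-a|\ge h(\theta_j\mid\theta_{-j})-C\ge-C .
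\]
Factor $P$ as a polynomial in $\theta_j$, apply this bound to each root, and repeat with the leading coefficient and the next coordinate. The process ends with a nonzero integer, which proves the claim.

By B\'ezout's theorem, each value of $(f_S,\theta_J)$ has at most $2^r$ preimages with $P\ne0$. A change of variables gives
\[
h(f_S,\theta_J)\ge h(\theta)+\E\log|P|-r\log2\ge-CN .
\]
The second moments show that $h(f_S)$ and $h(\theta_J)$ are at most $CN$. Hence
\begin{equation}\label{eq:ent}
h(f_S)\ge-CN,\qquad h(\theta_J\mid f_S)\ge-CN .
\end{equation}
Now $h(y_S)\ge h(g_S)=h(f_S)-\sum_{ij\in S}\E\log(2g_{ij})\ge-CN$. Since $I\ge h(y_S)-\frac r2\log(2\pi e\sigma^2)$, the lower bound in \eqref{eq:rank} follows.

The law of $f_S$ has a density, so by Sard's theorem its value is almost surely regular. The rank of the Jacobian of $f$ never exceeds $r$. Thus $f$ is constant on each connected component of a regular fiber of $f_S$. A subset of $\R^d$ defined by quadratic equations has at most $3^d$ components \cite{Milnor}. With \eqref{eq:ent}, this gives $h(\theta_J\mid f)\ge-CN$. Let $Y$ consist of $f$, the noise and any independent randomness used by the estimator. Then $h(\theta_J\mid Y)\ge-CN$ as well.

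Let $\rho$ be the left side of \eqref{eq:noloc}. We may assume that $\rho\le1$ and $\sum_i\hat x_i=0$. For the minimizing isometry, $\E|T(0)|\le C$, and also $\frac1N\sum_i\E|\hat x_i|\le C$. Round the entries of $T$ to multiples of $1/N$. The result $\hat T$ has $H(\hat T)\le C\log N$ and mean error at most $\rho+C/N$. The inequality $h(X)\le\log(2e\E|X|)$ and the concavity of the logarithm give
\[
-CN\le h(\theta_J\mid Y,\hat T)\le|J|\log\frac{2ekN(\rho+C/N)}{|J|}.
\]
Since $|J|=d-r\ge\varepsilon N$, this implies \eqref{eq:noloc}.
\end{proof}

The complete graph has rank $kN-k(k+1)/2$ when $N>k$. For every $M\le\binom N2$, some design therefore has $r=\min(M,kN-k(k+1)/2)$. By \eqref{eq:rank}, the best design with $M$ measurements has
\[
\max_GI=\min(M,kN)\log(1/\sigma)+\OO\big(N+M+\log(1/\sigma)\big).
\]
This is the large-network form of the change of slope that was observed in \cite{Long} at $kN=8$. Comparing \eqref{eq:loc} with \eqref{eq:noloc} shows that the same number $kN$ is the threshold for accurate localization.

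\section{Conclusion}\label{sec:cc}

For a large network at a small fixed noise level, the number of unknown coordinates is a sharp threshold. Slightly below it, no design concentrates the posterior distribution around one configuration. Slightly above it, almost every design with evenly spread measurements does so, up to rigid motions and a small fraction of the sensors. For these designs the multimodal correction per sensor vanishes as a power of the noise level, and one determinant gives the expected information gain.

The results have several limitations. The constants are not explicit and deteriorate as $\alpha$ approaches $k$. The error in \eqref{eq:main} is small per sensor, which is weaker than a small total error. Algorithm~\ref{alg:one} evaluates a design, and we do not give an efficient method for recovering the positions from real data. Finally, we have not settled the critical case $M=kN+o(N)$. In particular, it remains open whether the multimodal correction per sensor of a random $2k$-regular design vanishes with the noise.

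\end{document}
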